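# Bayesian Dynamic Programming Without Continuity of Posterior Revision: Optimal Policies for Generic Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existence theorems for Bayesian and partially observed dynamic programs rest on continuity of the distribution of the posterior, usually obtained from a total variation hypothesis. We assume only that the spaces are Polish and that the law of motion is weakly continuous. Posterior revision may then be discontinuous, and the action space need not be compact. We prove that, for a given prior and discount factor, a nonrandomized stationary optimal policy nevertheless exists for all bounded continuous rewards, depending on the hidden state and the action, outside a set that is σ-porous in the supremum norm. For these rewards posterior revision is continuous in the action along the optimal path. If no action is isolated, the optimal policy is also unique, and nearly optimal behavior converges to it in law. Examples show that weak continuity cannot simply be dropped, that porosity cannot be replaced by shyness, and that the result cannot hold for all priors at once.

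## 1. INTRODUCTION

A decision problem with an unknown parameter or a hidden state becomes an ordinary dynamic program once the decision-maker's belief is taken as the state. An optimal policy can then be obtained as in Blackwell (1965) and Maitra (1968), provided that actions lie in a compact set and that the law $\varphi(\mu,x)$ of the next belief is continuous in the belief $\mu$ and the action $x$. With this application in view, Feldman (1991) looked for the weakest assumptions that make $\varphi$ continuous. He proved that total variation continuity of the outcome distribution is enough, and showed by example that weak continuity is not.

Later work has followed the same route. Feinberg, Kasyanov and Zgurovsky (2016) allow a moving hidden state observed through a total variation continuous channel. Kara, Saldi and Yüksel (2019) place the total variation hypothesis on the state transition instead. Feinberg, Kasyanov and Zgurovsky (2022) unify these cases through semi-uniform Feller continuity. Kara and Yüksel (2024) survey the resulting existence theory.

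Hypotheses of this kind exclude many models in which some informative quantity is observed without noise. Nor are they an artifact of the method. If the parameter is $\theta=\pm1$ and the outcome is $\theta x$, there are linear rewards for which no policy is optimal.

We show that such failures are topologically exceptional in every weakly continuous model. Theorem 3.1 states that, for a given prior, an optimal policy exists for all bounded continuous rewards outside a σ-porous set. No density, total variation or compactness assumption is made. For these rewards the optimal path avoids the points at which $\varphi$ is discontinuous in the action. Theorem 3.2 treats a residual set of priors simultaneously. Theorem 3.3 shows that if actions lie in a compact set and $\varphi$ is continuous in the belief alone, it suffices to perturb the cost of actions. The earlier theorems cover every reward in a restricted class of models, whereas ours covers most rewards in every weakly continuous model.

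The proof starts from the fact that, under weak continuity, information can disappear in a limit but cannot appear. This is because the value of the next observation is a supremum of the payoffs to continuous forecasting rules. Suppose the decision-maker received a small bonus for the performance of such a rule, named in advance. A nearly optimal policy could not then rely on information that vanishes in the limit. The model gives her no way to name a rule. But the name can be encoded in the fine detail of her action, and the bonus then becomes an ordinary reward.

Several ingredients have precedents.

- Generic solvability of optimization problems is the subject of Deville, Godefroy and Zizler (1993) and Ioffe and Zaslavski (2000). The formulation by porosity follows Deville and Revalski (2000). These principles use perturbations rich enough to single out an approximate solution. Our perturbations depend on neither the date, the history nor the belief.
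- Generic uniqueness in linear problems over measures appears in Mañé (1996).
- Smallwood and Sondik (1973) represent values as suprema of linear functions of the belief. Yüksel and Linder (2012) prove semicontinuity of the optimal cost under weak convergence of channels.
- Satsangi, Whiteson, Oliehoek and Spaan (2018) convert convex functions of the belief into ordinary rewards by adding forecasts to the action space. Arieli and Mueller-Frank (2017) show, in a static problem, that a rich action space generically encodes beliefs.

Section 2 fixes notation. Section 3 states the theorems and gives three counterexamples to stronger statements. The proofs occupy Section 4, apart from four lemmas proved in the Appendix. Section 5 discusses applications.

## 2. DEFINITIONS AND NOTATION

For a Polish space $Z$, let $P(Z)$ be the space of Borel probability measures with the topology of weak convergence, written $\Rightarrow$. Let $C(Z)$ be the Banach space of bounded continuous functions with the supremum norm. We write $m(f)$ for $\int f\,dm$, $\delta_z$ for a point mass, and $1_A$ for an indicator function.

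A subset $N$ of a Banach space is *porous* if, for some $c>0$, every open ball of radius $\varepsilon$ contains an open ball of radius $c\varepsilon$ that misses $N$. A countable union of porous sets is *σ-porous*. Such a set is meager, so its complement is residual and dense.

We use three standard properties of a bounded lower semicontinuous (l.s.c.) function $f$ on a Polish space. Its supremum over any dense set equals its supremum. Its points of continuity are dense. If $m_n\Rightarrow m$, then $\liminf m_n(f)\ge m(f)$.

## 3. STATEMENT OF THEOREMS AND LIMITS TO THEIR IMPROVEMENT

### 3.1. *Statement of Theorems*

At each date $t=0,1,\dots$ there is a hidden state $s_t\in S$, and the decision-maker chooses an action $x_t\in X$. The pair $(s_{t+1},y_t)$ is then drawn from $K(s_t,x_t)\in P(S\times Y)$, and she observes only the outcome $y_t$. The following assumptions are in force throughout, except in CounterExample 3.

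**ASSUMPTION 1:** $S$, $X$ and $Y$ are nonempty Polish spaces. A complete metric on $X$ is fixed.

**ASSUMPTION 2:** $K:S\times X\to P(S\times Y)$ is weakly continuous.

Feldman's model is the *static* case $S=\Theta$, $K(\theta,x)=\delta_\theta\otimes\Psi(\theta,x)$. There Assumption 2 says that the outcome distribution $\Psi$ is weakly continuous.

Let $B=P(S)$ be the space of beliefs. The prior $\mu_0$ is drawn from a distribution $\lambda\in P(B)$ and told to the decision-maker, and $s_0$ has law $\mu_0$. A single prior $\mu$ is the case $\lambda=\delta_\mu$. A *policy* selects $x_t$ by a Borel stochastic kernel from $\mu_0$ and the past actions and outcomes.

Fix a discount factor $\beta\in(0,1)$. A *reward* is a function $r\in\mathcal R=C(S\times X)$. A policy is *$\lambda$-optimal* if it maximizes $E\sum_t\beta^t r(s_t,x_t)$. By Lemma 4.3 below, this is the same as being optimal from $\lambda$-almost every prior.

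We use the standard reduction to beliefs (Bertsekas and Shreve (1978), Proposition 7.27 and Chapter 10). There is a Borel map $\Gamma:B\times X\times Y\to B$ such that $\Gamma(\mu,x,y)$ is a conditional law of $s'$ given $y$ when $(s',y)$ has law $\int K(s,x)\,\mu(ds)$. Let $\varphi(\mu,x)\in P(B)$ be the law of $\Gamma(\mu,x,y)$, and put $\mu_{t+1}=\Gamma(\mu_t,x_t,y_t)$. Under any policy, conditional on the observed history and $x_t$, the state $s_t$ has law $\mu_t$ and the belief $\mu_{t+1}$ has law $\varphi(\mu_t,x_t)$.

**THEOREM 3.1.** *For each $\lambda\in P(B)$ there is a σ-porous set $N\subset\mathcal R$ such that the following hold for every $r\notin N$.*

*(i) There is a Borel map $\sigma:B\to X$ such that the policy $x_t=\sigma(\mu_t)$ is $\lambda$-optimal.*

*(ii) Under every $\lambda$-optimal policy, almost surely, $\varphi(\mu_t,\cdot)$ is continuous at $x_t$ for all $t$.*

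*(iii) Suppose $X$ has no isolated points. Then every $\lambda$-optimal policy satisfies $x_t=\sigma(\mu_t)$ almost surely. Along any sequence of policies whose payoffs tend to the supremum, the law of $(\mu_t,x_t)$ converges weakly, for each $t$, to its law under $\sigma$.*

**THEOREM 3.2.** *For every $r$ in a residual subset of $\mathcal R$, the priors from which an optimal policy exists form a residual subset of $B$.*

**THEOREM 3.3.** *Suppose that $X$ is compact and that $\varphi(\cdot,x)$ is continuous for each $x$. Fix $r\in\mathcal R$ and $\lambda$. For all $c$ outside a σ-porous subset of $C(X)$, the reward $r(s,x)+c(x)$ admits a $\lambda$-optimal policy. If $S$ is finite, then for all $c$ outside a σ-porous set, a single nonrandomized stationary policy is optimal from every prior.*

The continuity hypothesis of Theorem 3.3 is automatic when $S$ is finite, by Lemmas 4.1 and 4.2. In the static case it holds if $\Psi(\cdot,x)$ is total variation continuous for each fixed $x$, by Feldman's Theorem 3.2 applied with one action.

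### 3.2. *CounterExamples to Stronger Statements*

All three examples are static and use the following observation. Write $r(\mu,x)=\int r(s,x)\,\mu(ds)$. Let $\mu$ be uniform on two parameters $\theta_+$ and $\theta_-$ such that $r(\theta_+,\cdot)$ and $r(\theta_-,\cdot)$ have no common maximizer on the compact set $X$. The payoff of any policy is at most

$$\max_x r(\mu,x)+\frac{\beta}{2(1-\beta)}\Big[\max_x r(\theta_+,x)+\max_x r(\theta_-,x)\Big].$$

Suppose every nonempty open set contains actions that reveal the parameter with probability arbitrarily near one. Then this bound is the value. An optimal policy must therefore begin with a maximizer of $r(\mu,\cdot)$ that reveals the parameter with probability one.

**CounterExample 1: The exceptional set need not be small in measure.** Let $\Theta=\{-1,1\}$, $X=[0,1]$ and $y=\theta x$, and let $\mu$ be uniform. Given a compact set $\mathcal K\subset\mathcal R$, choose a continuous $w$ with $w(0)=0$ and $|r(\theta,x)-r(\theta,0)|\le w(x)$ for all $r\in\mathcal K$. Add $L\theta x-w(x)-x$ to each $r\in\mathcal K$.

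The expected reward is now maximized only at the uninformative action $0$. For large $L$, the maximizers for the two parameters lie on opposite sides of $1/2$. So no optimal policy exists.

The exceptional set thus contains a translate of every compact set, and is not shy in the sense of Hunt, Sauer and Yorke (1992). Taking $w(x)=x$ shows that it also contains a ball in the Lipschitz norm. The choice of the supremum norm therefore matters.

**CounterExample 2: Some priors must be excepted, and costs alone do not suffice.** Let $X=\mathbb R/\mathbb Z$. A parameter is a pair $(F,i)$, where $F\subset X$ is nonempty and compact and $i=\pm1$. With the Hausdorff metric on the first coordinate, $\Theta$ is compact. The outcome $y=i\cdot\operatorname{dist}(x,F)$ is jointly continuous. Let $\mu_F$ be uniform on $(F,1)$ and $(F,-1)$. Under this prior, actions outside $F$ reveal the parameter and actions in $F$ reveal nothing.

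Let $F_r$ be the compact set of actions that maximize $r(\mu,\cdot)$ for some $\mu\in B$. The rewards for which $F_r$ has Lebesgue measure below $1/n$ form an open set, since $F_r$ is upper hemicontinuous in $r$. This set is dense: by uniform continuity, adding narrow bumps of height $\varepsilon$ on a sufficiently fine finite grid confines all maximizers to the bumps.

Using disjoint grids for $i=1$ and $i=-1$ gives, in the same way, an open dense set of rewards for which no action is a maximizer for parameters of both signs. For $r$ in all of these sets, $F_r$ is nowhere dense, and there is no optimal policy from $\mu_{F_r}$. So *for a residual set of rewards, some prior admits no optimal policy.*

Next consider the rewards $i\cos 2\pi x+c(x)$ with $\|c\|<1/2$. The two signs have no common maximizer. Let $\lambda$ be the law of $\mu_F$ when $F$ is a uniform random rotation of a nowhere dense compact set of positive measure. A residual set of the functions $c$ have a unique maximizer. That maximizer lies in $F$ with positive probability, so no $\lambda$-optimal policy exists. Hence Theorem 3.3 needs its continuity hypothesis.

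**CounterExample 3: Assumption 2 cannot be replaced by measurability.** Take $\Theta$, $X$ and $\mu$ as in CounterExample 1. At the $n$th rational action, let $y=\theta$ with probability $1-1/n$ and $y=0$ otherwise. At irrational actions let $y=0$. No action reveals $\theta$ with probability one. So there is no optimal policy whenever $r(1,\cdot)$ and $r(-1,\cdot)$ have no common maximizer, and such rewards form an open dense set.

## 4. PROOFS OF THE THEOREMS

### 4.1. *Some Lemmas on Envelopes and Occupation Measures*

For $a\in\mathcal R$, the function $a(\mu,x)=\int a(s,x)\,\mu(ds)$ is continuous on $B\times X$. Call $G:B\times X\to\mathbb R$ an *envelope* if

$$G(\mu,x)=\sup_i a_i(\mu,x)$$

for a uniformly bounded family of *generators* $a_i\in\mathcal R$. It is a *unit envelope* if the generators can be taken with values in $[0,1]$. Envelopes on $B$ are defined in the same way, with generators in $C(S)$.

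Envelopes are l.s.c., and they are closed under sums and nonnegative multiples. By the Lindelöf property, countably many of the generators suffice. For bounded Borel $H$ on $B$, write $\varphi H(\mu,x)=\int H\,d\varphi(\mu,x)$. The four lemmas of this subsection are proved in the Appendix.

**LEMMA 4.1.** *If $H$ is an envelope on $B$, then $\varphi H$ is an envelope on $B\times X$. Its generators can be taken with values in any closed interval that contains the values of the generators of $H$.*

**LEMMA 4.2.** *There is a countable family $\mathcal H_0$ of continuous unit envelopes on $B$ with the following properties. Finite measures that agree on $\mathcal H_0$ are equal. If $\nu_n,\nu\in P(B)$ and $\nu_n(H)\to\nu(H)$ for all $H\in\mathcal H_0$, then $\nu_n\Rightarrow\nu$.*

Given a policy, let $m_t$ be the law of $(\mu_t,x_t)$ and let $\nu_t$ be its marginal on $B$. Then

$$\nu_0=\lambda,\qquad \nu_{t+1}=\int\varphi\,dm_t. \tag{1}$$

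Conversely, any sequence $(m_t)$ in $P(B\times X)$ satisfying (1) arises from the policy that draws $x_t$ from $m_t(dx\mid\mu_t)$.

The *occupation measure* of the policy is $m=(1-\beta)\sum_t\beta^tm_t$, and its payoff is $m(r)/(1-\beta)$. By (1), for bounded Borel $H$ on $B$,

$$m(H)=(1-\beta)\lambda(H)+\beta\,m(\varphi H). \tag{2}$$

We also use envelopes $R$ as rewards. Let $v(R)$ be the supremum of $m(R)$ over occupation measures. Call $m$ *$\eta$-optimal* for $R$ if $m(R)\ge v(R)-\eta$.

**LEMMA 4.3.** *For each envelope $R$ there is an envelope $V_R$ on $B$, independent of $\lambda$, such that $V_R(\mu)=\sup_xQ_R(\mu,x)$, where $Q_R=R+\beta\varphi V_R$. Moreover $v(R)=(1-\beta)\lambda(V_R)$, and every occupation measure satisfies*

$$v(R)-m(R)=m(V_R-Q_R). \tag{3}$$

*For any countable dense $D\subset X$ and any $\eta>0$, some $\eta$-optimal $m$ is carried by $B\times D$.*

**LEMMA 4.4.** *Let $m=\nu(d\mu)\rho(dx\mid\mu)$ be an optimal occupation measure for $r$. If $\rho'$ is a stochastic kernel with $\rho'(\cdot\mid\mu)\ll\rho(\cdot\mid\mu)$ for $\nu$-almost every $\mu$, then the stationary policy $\rho'$ is $\lambda$-optimal.*

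### 4.2. *Auxiliary Results and Proofs of the Theorems*

Let $G$ be a unit envelope. Let $\mathcal A\subset\mathcal R$ be a family of $[0,1]$-valued rewards with $a(\mu,x)\le G(\mu,x)$ everywhere. Call the pair $(G,\mathcal A)$ *exact* if

$$v(r+\varepsilon G)=\sup_{a\in\mathcal A}v(r+\varepsilon a)\qquad\text{for all } r\in\mathcal R,\ \varepsilon>0 \text{ and } \lambda .$$

The inequality $\ge$ always holds. Exactness says that a bonus $G$, which may depend on the belief, can be imitated by ordinary rewards.

For a dense open set $O\subset X$ and an integer $j\ge1$, let $\mathcal A(O,j)$ consist of the continuous $b:X\to[0,1]$ that vanish outside a finite union of closed balls, each contained in $O$ and of radius at most $1/j$.

**PROPOSITION 4.5.** *(a) The pair $(1,\mathcal A(O,j))$ is exact.*

*(b) Let $U\subset X$ be open and contain no isolated point of $X$, and let $G'$ be a unit envelope. Then $G=1_U(x)G'$ is a unit envelope. Together with the family of all $[0,1]$-valued rewards below it, $G$ forms an exact pair.*

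*Proof.* (a) By Lemma 4.3, choose an $\eta$-optimal $m$ for $r$ whose actions lie in a countable subset of $O$. Some finite subset has $m$-probability at least $1-\eta$. Take $b\in\mathcal A(O,j)$ equal to one on that finite set. Then $m(r+\varepsilon b)\ge v(r)+\varepsilon-(1+\varepsilon)\eta$.

(b) The indicator $1_U$ is a supremum of continuous functions with values in $[0,1]$. Multiplying these by the generators of $G'$ gives generators $a_1,a_2,\dots$ of $G$ that take values in $[0,1]$ and vanish for $x\notin U$.

Every nonempty open subset of $U$ is infinite. Choosing points one at a time from the members of a countable base, we can therefore construct pairwise disjoint countable sets $D_1,D_2,\dots\subset U$, each dense in $U$. Let $D_0$ be a countable dense subset of $X\setminus U$, and let $D=\bigcup_{i\ge0}D_i$. On $S\times D$ define

$$a^*(s,x)=a_i(s,x)\ \text{ if } x\in D_i,\ i\ge1,\qquad a^*(s,x)=0\ \text{ if } x\in D_0 .$$

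An action in $D_i$ thus names the generator $a_i$.

Let $V=V_{r+\varepsilon G}$. By Lemma 4.1, $r+\varepsilon a_i+\beta\varphi V$ is l.s.c., so its supremum over $X$ equals its supremum over the dense set $D_0\cup D_i$. On that set $a_i=a^*$. Taking the supremum over $i$ gives

$$V(\mu)=\sup_{x\in D}\,(r+\varepsilon a^*+\beta\varphi V)(\mu,x).$$

Enumerate $D$, and at each belief use the first action that comes within $\eta$ of this supremum. By (2), the occupation measure of this Borel policy satisfies

$$m(r+\varepsilon a^*)\ge(1-\beta)\lambda(V)-\eta=v(r+\varepsilon G)-\eta .$$

It remains to replace $a^*$ by a continuous function. Choose a finite $D'\subset D$ with $m(B\times D')\ge1-\eta$. For $z\in D'$ choose continuous $b_z:X\to[0,1]$ with disjoint supports and $b_z(z)=1$. Put

$$a(s,x)=\sum_{i\ge1}\ \sum_{z\in D'\cap D_i}b_z(x)\,a_i(s,x).$$

This is a finite sum, and at each $x$ at most one $b_z$ is nonzero. So $a$ is a $[0,1]$-valued reward below $G$. Since $a=a^*$ on $S\times D'$, we have $m(r+\varepsilon a)\ge v(r+\varepsilon G)-(1+\varepsilon)\eta$. ■

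For an exact pair and a given $\lambda$, consider two conditions on a reward $r$.

**(A)** For every $\kappa>0$ there are $\eta>0$ and $a\in\mathcal A$ such that $m(G-a)\le\kappa$ for all $m$ that are $\eta$-optimal for $r$.

**(B)** For every $\kappa>0$ there is $\eta>0$ such that $|m(G)-m'(G)|\le\kappa$ for all $m,m'$ that are $\eta$-optimal for $r$.

**PROPOSITION 4.6.** *For an exact pair, (A) and (B) hold outside a σ-porous set of rewards.*

*Proof.* Fix $\kappa\in(0,1)$. It suffices to show that the rewards violating each condition for this $\kappa$ form a porous set. Let $r\in\mathcal R$ and $\varepsilon>0$ be arbitrary.

Given $\tau\in(0,\varepsilon]$ and $\eta\in(0,\varepsilon]$, exactness provides $a\in\mathcal A$ with

$$v(r+\tau a)>v(r+\tau G)-\eta. \tag{4}$$

Let $\mathcal B$ be the open ball of radius $\eta$ about $r+\tau a$. It lies in the ball of radius $2\varepsilon$ about $r$. If $m$ is $\eta$-optimal for some reward in $\mathcal B$, then it is $3\eta$-optimal for $r+\tau a$. Hence

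$$v(r+\tau G)\ \ge\ m(r+\tau G)\ \ge\ m(r+\tau a)\ >\ v(r+\tau G)-4\eta. \tag{5}$$

For (A), take $\tau=\varepsilon$ and $\eta=\varepsilon\kappa/4$. Then (5) gives $m(G-a)<\kappa$.

For (B), take an integer $L\ge3/\kappa$ and let $h=\varepsilon/L$. The function $w(\tau)=v(r+\tau G)$ is convex, with slopes in $[0,1]$. So the numbers

$$p_i=\frac{w(ih)-w((i-1)h)}{h},\qquad i=1,\dots,L+1,$$

are nondecreasing and lie in $[0,1]$. Choose $i\le L$ with $p_{i+1}-p_i\le1/L$. Take $\tau=ih$ and $\eta=\varepsilon/(4L^2)$. By (5),

$$w(\tau\pm h)\ge w(\tau)-4\eta\pm h\,m(G).$$

Thus $m(G)$ lies in $[p_i-1/L,\ p_{i+1}+1/L]$, an interval of length at most $\kappa$.

In each case every reward in $\mathcal B$ satisfies the condition for this $\kappa$, and $\eta/\varepsilon$ depends only on $\kappa$. ■

Isolated actions cannot encode anything and need separate treatment. Let $I$ be the countable set of isolated points of $X$, and let $J=X\setminus\operatorname{cl}I$. Then $I\cup J$ is open and dense.

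Let $\mathcal H$ be the smallest family that contains $\mathcal H_0$ and is closed under $H\mapsto\varphi H(\cdot,z)$ for every $z\in I$. By Lemma 4.1 it is a countable family of unit envelopes on $B$. The *basic pairs* are the countably many exact pairs

- $(1,\mathcal A(I\cup J,j))$ for $j\ge1$, and
- the pairs of Proposition 4.5(b) with $G=1_J\,\varphi H$, for $H\in\mathcal H$.

**PROPOSITION 4.7.** *Suppose $r$ satisfies (A) for every basic pair. Consider a sequence of policies whose occupation measures satisfy $m^n(r)\to v(r)$. Along a subsequence, $m^n_t\Rightarrow m_t$ for every $t$, where $(m_t)$ arises from a $\lambda$-optimal policy and each $m_t$ is carried by $B\times(I\cup J)$.*

*Proof.* Put $c_t=1/((1-\beta)\beta^t)$, so that $m_t^n\le c_t\,m^n$.

By (A) for the first kind of basic pair, for all $j$ and $\kappa$ there is a finite union $F\subset I\cup J$ of closed balls of radius at most $1/j$ such that $m^n_t(B\times F)\ge1-c_t\kappa$ for large $n$. Since $X$ is complete and separable, the action marginals of $(m^n_t)_n$ are tight. Since each $F$ is closed, every weak limit point of $(m_t^n)_n$ is carried by $B\times(I\cup J)$.

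We show by induction on $t$, passing to successive subsequences, that for some $\nu_t\in P(B)$,

$$\nu^n_t(H)\to\nu_t(H)\qquad\text{for all }H\in\mathcal H. \tag{6}$$

This holds at $t=0$ with $\nu_0=\lambda$. Suppose it holds at $t$. By Lemma 4.2, $\nu^n_t\Rightarrow\nu_t$. So $(m^n_t)_n$ is tight, and we may assume that $m^n_t\Rightarrow m_t$, where $m_t$ has marginal $\nu_t$. Fix $H\in\mathcal H$. We split the integral of $\varphi H$ into three parts.

*Actions in $J$.* Let $G=1_J\varphi H$. Lower semicontinuity gives $\liminf m^n_t(G)\ge m_t(G)$. For any $\kappa$, condition (A) gives a continuous $a\le G$ with $m^n_t(G-a)\le c_t\kappa$ for large $n$. Hence

$$\limsup m^n_t(G)\le m_t(a)+c_t\kappa\le m_t(G)+c_t\kappa. \tag{7}$$

So $m^n_t(G)\to m_t(G)$.

*A single isolated action $z$.* The function $H'=\varphi H(\cdot,z)$ belongs to $\mathcal H$. Both $1_{\{z\}}H'$ and $1_{X\setminus\{z\}}H'$ are l.s.c. on $B\times X$. So the integral of each has lower limit at least its integral under $m_t$. By (6), the sum of the two integrals converges to the corresponding sum under $m_t$. Hence each converges to its integral under $m_t$.

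*The remainder.* For finite $A\subset I$, the set $Z=X\setminus(A\cup J)$ is closed. Therefore

$$\limsup m^n_t(B\times Z)\le m_t(B\times Z)=m_t(B\times(I\setminus A)),$$

which can be made arbitrarily small by enlarging $A$.

Since $0\le\varphi H\le1$, the three parts give $m^n_t(\varphi H)\to m_t(\varphi H)$. This is (6) at $t+1$, with $\nu_{t+1}=\int\varphi\,dm_t$.

Along a diagonal subsequence all the limits $m_t$ exist, and they satisfy (1). Since $r$ is bounded and continuous, the associated occupation measure has $m(r)=\lim m^n(r)=v(r)$. ■

*Proof of THEOREM 3.1.* Let $\mathcal U$ be a countable base for the open set $J$ that contains $J$ and is closed under finite intersections. Consider the basic pairs, together with the pairs of Proposition 4.5(b) for

$$G=1_U(x)H(\mu),\qquad U\in\mathcal U,\ H\in\mathcal H_0 .$$

Let $N$ be the set of rewards for which (A) or (B) fails for one of these pairs. By Proposition 4.6, $N$ is σ-porous. Fix $r\notin N$.

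By Proposition 4.7 an optimal occupation measure exists. Applied to a constant sequence, the same proposition shows that every optimal occupation measure is carried by $B\times(I\cup J)$. By (B), any two of them give the same integral to each $1_UH$. By Lemma 4.2 and the π–λ theorem,

$$\text{all optimal occupation measures agree on } B\times J. \tag{8}$$

(i) Let $\rho$ be the conditional law of the action under an optimal occupation measure, and let $B_1=\{\mu:\rho(I\mid\mu)>0\}$. Enumerate $I$. For $\mu\in B_1$, replace $\rho(\cdot\mid\mu)$ by the point mass at the first element of $I$ to which it gives positive probability. By Lemma 4.4 the resulting stationary policy $\bar\rho$ is optimal. Its occupation measure has the form $\bar m=\bar\nu(d\mu)\bar\rho(dx\mid\mu)$, and $\bar\rho(J\mid\mu)=1$ for $\bar\nu$-almost every $\mu\notin B_1$.

Fix $U\in\mathcal U$. Replace $\bar\rho(\cdot\mid\mu)$ by its conditional law given $U$ whenever $\bar\rho(U\mid\mu)>0$. By Lemma 4.4 this policy is also optimal. Its occupation measure gives no mass to

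$$\{(\mu,x):\bar\rho(U\mid\mu)>0,\ x\in J\setminus U\}.$$

By (8), neither does $\bar m$. So for $\bar\nu$-almost every $\mu\notin B_1$, we have $\bar\rho(U\mid\mu)\in\{0,1\}$ for all $U\in\mathcal U$, and $\bar\rho(\cdot\mid\mu)$ is a point mass. Thus $\bar\rho(\cdot\mid\mu)=\delta_{\sigma(\mu)}$ holds $\bar\nu$-almost everywhere for a Borel map $\sigma$, which is optimal by Lemma 4.4.

(ii) Let $m$ be optimal, let $H\in\mathcal H_0$, and let $G=1_J\varphi H$. Define

$$\omega(\mu,x)=\inf_k\ \sup_{d(x',x)<1/k}G(\mu,x')-G(\mu,x)\ \ge0 .$$

Each inner supremum is l.s.c. in $(\mu,x)$, so $\omega$ is Borel. Put $R=r+\varepsilon G$. Since $r+\beta\varphi V_R$ is l.s.c., approaching $x$ along actions that realize the upper limit of $G$ gives $V_R\ge Q_R+\varepsilon\omega$.

Let $m^\varepsilon$ be $\varepsilon^2$-optimal for $R$. By (3), and because $m^\varepsilon(r)\le m(r)$,

$$\varepsilon\,m(\omega)\le v(R)-m(R)\le\varepsilon\,[m^\varepsilon(G)-m(G)]+\varepsilon^2 .$$

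The measure $m^\varepsilon$ is $(\varepsilon+\varepsilon^2)$-optimal for $r$. So (B) gives $m^\varepsilon(G)\to m(G)$ as $\varepsilon\to0$, and therefore $m(\omega)=0$.

It follows that, for $m$-almost every $(\mu,x)$ with $x\in J$, each $\varphi H(\mu,\cdot)$ with $H\in\mathcal H_0$ is upper as well as lower semicontinuous at $x$. By Lemma 4.2, $\varphi(\mu,\cdot)$ is continuous at $x$. Continuity at points of $I$ is trivial. Since $m_t\ll m$ for every $t$, (ii) follows.

(iii) Here $J=X$. By (8) there is only one optimal occupation measure, and it is carried by the graph of $\sigma$. So every optimal policy has $x_t=\sigma(\mu_t)$ almost surely, and (1) determines its laws $m_t$. By Proposition 4.7, every subsequence of a maximizing sequence has a further subsequence converging to these laws. Hence the whole sequence converges. ■

*Proof of THEOREM 3.2.* Fix a basic pair and $\kappa\in(0,1)$. Let $E$ be the set of $(r,\mu)$ for which (A) fails for this $\kappa$ when $\lambda=\delta_\mu$. We show that $E$ is nowhere dense in $\mathcal R\times B$.

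Take any $r$, any $\varepsilon>0$ and any nonempty open set of priors. In that set choose a point of continuity $\mu$ of the l.s.c. function $V_{r+\varepsilon G}$. With $\lambda=\delta_\mu$, $\tau=\varepsilon$ and $\eta=\varepsilon\kappa/4$, choose $a$ as in (4). That inequality reads

$$(1-\beta)V_{r+\varepsilon a}(\mu)>(1-\beta)V_{r+\varepsilon G}(\mu)-\eta .$$

The left side is l.s.c., so the inequality holds throughout a neighborhood $W$ of $\mu$. By (5), $\mathcal B\times W$ misses $E$.

The union of the sets $E$, over all basic pairs and all $\kappa=1/2,1/3,\dots$, is therefore meager. Since $B$ has a countable base, the Kuratowski–Ulam theorem (Oxtoby (1980), Theorem 15.1) shows that its section at $r$ is meager for all $r$ in a residual set. Proposition 4.7 applies to every prior outside that section. ■

*Proof of THEOREM 3.3.* Since $X$ is compact and $K$ is weakly continuous, induction on $t$ shows that the laws of $s_t$ under all policies form a tight family. These laws are the means of the random beliefs $\mu_t$. By Markov's inequality and Prohorov's theorem, the laws of $\mu_t$ are tight as well. So there are compact sets $B_k\subset B$ with $m(B_k\times X)\ge1-1/k$ for every occupation measure $m$.

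Fix $H\in\mathcal H_0$ and $k$. Let $g_n$ be the maximum of the first $n$ generators of the unit envelope $\varphi H$. The sets

$$C_n=\{x:\ \varphi H(\mu,x)-g_n(\mu,x)\le1/k\ \text{ for all }\mu\in B_k\}$$

are closed and increasing. They cover $X$ by Dini's theorem, since $\varphi H(\cdot,x)$ is continuous. By Baire's theorem, $O_{H,k}=\bigcup_n\operatorname{int}C_n$ is dense.

For the pairs $(1,\mathcal A(O_{H,k},1))$, the proof of Proposition 4.6 perturbs the reward only by functions of $x$. So $r+c$ satisfies (A) for all these pairs when $c$ lies outside a σ-porous subset of $C(X)$. For such $c$ there are $\eta>0$ and a compact $F\subset O_{H,k}$ such that $m(B\times F)\ge1-1/k$ for all $\eta$-optimal $m$. The set $F$ lies in some $C_n$, and then

$$m(\varphi H-g_n)\le3/k .$$

Take a maximizing sequence and, by tightness, a subsequence along which the laws of $(\mu_t,x_t)$ converge for each $t$. The argument of (7), with $g_n$ in place of $a$, shows that the integrals of $\varphi H$ converge to their values under the limits. By Lemma 4.2 the limits satisfy (1), so they define a $\lambda$-optimal policy.

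Now let $S$ be finite, and take $B_k=B$. If $x\in\bigcap_{H,k}O_{H,k}$, then near any $(\mu,x)$ each $\varphi H$ is within $1/k$ of a continuous function. So $\varphi$ is continuous at $(\mu,x)$. Also, every envelope is Lipschitz in $\mu$, uniformly in $x$.

Fix $O=O_{H,k}$, $c$ and $\varepsilon>0$, and let $V$ and $Q$ correspond to $r+c$. Since $B$ is compact and $Q$ is l.s.c., there is a finite $A\subset O$ with

$$\max_{x\in A}Q(\mu,x)\ge V(\mu)-\varepsilon(1-\beta)/2\qquad\text{for all }\mu .$$

Choose a continuous $b:X\to[0,1]$ that equals one on $A$ and vanishes outside a compact $F\subset O$. Let $V'$ and $Q'$ correspond to $r+c+\varepsilon b$. Using only actions in $A$ gives the first of the bounds

$$V+\frac{\varepsilon}{1-\beta}-\frac\varepsilon2\ \le\ V'\ \le\ V+\frac{\varepsilon}{1-\beta}.$$

For $x\notin F$ it follows that $Q'\le Q+\beta\varepsilon/(1-\beta)\le V'-\varepsilon/2$. A gap of $\varepsilon/4$ survives any further perturbation of norm at most $\varepsilon(1-\beta)/8$.

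Hence, for $c$ outside a σ-porous set, each $O_{H,k}$ contains a compact set $F_{H,k}$ off which $V-Q$ is bounded away from zero. For every $\mu$, a maximizing sequence for $Q(\mu,\cdot)$ has a cluster point in the compact set $X_0=\bigcap F_{H,k}$. Since $V$ is continuous, $Q$ is continuous at every point of $B\times X_0$. So $V(\mu)=\max_{x\in X_0}Q(\mu,x)$. By (3), a Borel selection of maximizers is optimal from every prior. ■

## 5. SOME REMARKS ON APPLICATIONS

Assumption 2 can usually be checked by inspection. Suppose that

$$s_{t+1}=f(s_t,x_t,\xi_t),\qquad y_t=g(s_t,x_t,\xi_t),$$

where the shocks $\xi_t$ are i.i.d. and $f$ and $g$ are Borel and continuous in $(s,x)$. Bounded convergence gives Assumption 2, whatever the distribution of the shocks. Theorem 3.1 therefore covers noiseless experimentation with an unknown continuous function, exact observation of some coordinates of the state, and noise that vanishes at certain actions. Feldman (1991, Section 5) accommodates deterministic components when the remaining components form a sufficient statistic. Here the deterministic components may carry information of their own.

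Part (iii) of Theorem 3.1 also justifies discretizing the actions. Let $D_1\subset D_2\subset\cdots$ be finite sets with dense union. The problem restricted to $D_k$ has an optimal policy, since it has finitely many actions. By Lemma 4.3, some nearly optimal policy for the full problem uses only actions in $\bigcup D_k$. Following it until it first calls for an action outside $D_k$ loses an amount that tends to zero with $k$. So the solutions of the restricted problems form a maximizing sequence. If $X$ has no isolated points and $r\notin N$, their beliefs and actions converge in law, date by date, to those of the unique optimal policy.

The theorems do not decide whether a specified reward admits an optimal policy, and CounterExample 1 shows that smooth rewards may be exceptional. For that purpose continuity theorems such as Feldman's are still needed. What weak continuity alone guarantees, for a given prior, is that every reward can be approximated uniformly by rewards that admit an optimal policy, and that the exceptions form a σ-porous set.

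## APPENDIX

*Proof of LEMMA 4.1.* Let $H(\mu)=\sup_i\mu(f_i)$. For a Borel map $p$ from $Y$ to the probability simplex in $\mathbb R^n$, put

$$a_p(s,x)=\int\sum_{i\le n}p_i(y)f_i(s')\,K(s,x)(ds',dy).$$

This function takes values in the required interval. By Assumption 2 it is continuous when $p$ is continuous. Fix $(\mu,x)$ and write $\mu'=\Gamma(\mu,x,y)$. Conditioning on $y$ gives

$$a_p(\mu,x)=E\sum_{i\le n}p_i(y)\,\mu'(f_i)\ \le\ E\max_{i\le n}\mu'(f_i)\ \le\ \varphi H(\mu,x).$$

The first inequality is an equality for a suitable Borel $p$. Approximate this $p$, in $L^1$ of the law of $y$, by continuous maps into $\mathbb R^n$, and project them onto the simplex. This shows that continuous maps come arbitrarily close to equality. The middle term increases to $\varphi H(\mu,x)$ as $n\to\infty$. So $\varphi H$ is the supremum of the $a_p$ over all $n$ and all continuous $p$. ■

*Proof of LEMMA 4.2.* Embed $S$ in a compact metric space $\bar S$. Then $B$ is a topological subspace of the compact space $P(\bar S)$. Choose a countable dense set of continuous functions $\bar S\to[0,1]$ that includes the constant one. Let $\mathcal H_0$ consist of the functions $\max_{i\le n}\mu(f_i)$ with the $f_i$ in this set.

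Differences of functions $\max_{i\le n}\mu(f_i)$, with arbitrary $f_i\in C(\bar S)$, form a vector lattice that contains the constants and separates the points of $P(\bar S)$. By the Stone–Weierstrass theorem this lattice is dense in $C(P(\bar S))$. By rescaling and approximation, so is the linear span of $\mathcal H_0$.

Both assertions therefore hold for the measures regarded as measures on $P(\bar S)$. The open and Borel subsets of $B$ are the traces of those of $P(\bar S)$. So equality passes to $B$, and weak convergence does too, by the portmanteau theorem. ■

*Proof of LEMMA 4.3.* Put $TH(\mu)=\sup_x(R+\beta\varphi H)(\mu,x)$. By Lemma 4.1, $T$ maps envelopes on $B$ to envelopes on $B$, and it contracts the supremum distance by the factor $\beta$. If the generators of $R$ are bounded by $L$, those of $T^n0$ are bounded by $L/(1-\beta)$.

The iterates $T^n0$ converge uniformly to a function $V_R$. It is an envelope, because

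$$V_R=\sup_n\big(T^n0-\|V_R-T^n0\|\big),$$

and it satisfies $TV_R=V_R$. By (2), every occupation measure satisfies

$$m(R)=(1-\beta)\lambda(V_R)-m(V_R-Q_R)\le(1-\beta)\lambda(V_R).$$

Since $Q_R$ is l.s.c., for every $\mu$ there is a first element $x$ in an enumeration of $D$ with $Q_R(\mu,x)>V_R(\mu)-\eta$. This defines a Borel stationary policy with $m(V_R-Q_R)\le\eta$. The remaining assertions follow. ■

*Proof of LEMMA 4.4.* By (2), $\lambda\ll\nu$ and $\int\varphi\,dm\ll\nu$. Let $m'_t$ and $\nu'_t$ be the laws generated by $\rho'$. If $\nu'_t\ll\nu$, then $m'_t\ll m$, and so

$$\nu'_{t+1}=\int\varphi\,dm'_t\ \ll\ \int\varphi\,dm\ \ll\ \nu .$$

By induction the occupation measure $m'$ of $\rho'$ satisfies $m'\ll m$. By (3), $V_r=Q_r$ holds $m$-almost everywhere, and hence $m'$-almost everywhere. A second use of (3) shows that $m'$ is optimal. ■

## REFERENCES

Arieli, I. and M. Mueller-Frank. (2017). "Inferring Beliefs from Actions." *Games and Economic Behavior* 102, 455–461.

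Bertsekas, D. P. and S. E. Shreve. (1978). "Stochastic Optimal Control: The Discrete Time Case." New York, Academic Press.

Blackwell, D. (1965). "Discounted Dynamic Programming." *Annals of Mathematical Statistics* 36, 226–235.

Deville, R., G. Godefroy and V. Zizler. (1993). "A Smooth Variational Principle with Applications to Hamilton–Jacobi Equations in Infinite Dimensions." *Journal of Functional Analysis* 111, 197–212.

Deville, R. and J. P. Revalski. (2000). "Porosity of Ill-Posed Problems." *Proceedings of the American Mathematical Society* 128, 1117–1124.

Feinberg, E. A., P. O. Kasyanov and M. Z. Zgurovsky. (2016). "Partially Observable Total-Cost Markov Decision Processes with Weakly Continuous Transition Probabilities." *Mathematics of Operations Research* 41, 656–681.

Feinberg, E. A., P. O. Kasyanov and M. Z. Zgurovsky. (2022). "Markov Decision Processes with Incomplete Information and Semiuniform Feller Transition Probabilities." *SIAM Journal on Control and Optimization* 60, 2488–2513.

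Feldman, M. (1991). "Continuity of Posterior Revision and Bayesian Dynamic Programming." Faculty Working Paper 91-0183, University of Illinois at Urbana-Champaign.

Hunt, B. R., T. Sauer and J. A. Yorke. (1992). "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces." *Bulletin of the American Mathematical Society* 27, 217–238.

Ioffe, A. D. and A. J. Zaslavski. (2000). "Variational Principles and Well-Posedness in Optimization and Calculus of Variations." *SIAM Journal on Control and Optimization* 38, 566–581.

Kara, A. D., N. Saldi and S. Yüksel. (2019). "Weak Feller Property of Non-linear Filters." *Systems & Control Letters* 134, 104512.

Kara, A. D. and S. Yüksel. (2024). "Partially Observed Optimal Stochastic Control: Regularity, Optimality, Approximations, and Learning." arXiv:2412.06735.

Maitra, A. (1968). "Discounted Dynamic Programming on Compact Metric Spaces." *Sankhyā, Ser. A* 30, 211–216.

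Mañé, R. (1996). "Generic Properties and Problems of Minimizing Measures of Lagrangian Systems." *Nonlinearity* 9, 273–310.

Oxtoby, J. C. (1980). "Measure and Category." Second edition. New York, Springer-Verlag.

Satsangi, Y., S. Whiteson, F. A. Oliehoek and M. T. J. Spaan. (2018). "Exploiting Submodular Value Functions for Scaling Up Active Perception." *Autonomous Robots* 42, 209–233.

Smallwood, R. D. and E. J. Sondik. (1973). "The Optimal Control of Partially Observable Markov Processes over a Finite Horizon." *Operations Research* 21, 1071–1088.

Yüksel, S. and T. Linder. (2012). "Optimization and Convergence of Observation Channels in Stochastic Control." *SIAM Journal on Control and Optimization* 50, 864–887.
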